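\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ms{\mathbb{S}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\HH{\mathcal{H}}
\def\LL{\mathcal{L}}
\def\TT{\mathcal{T}}
\def\eps{\varepsilon}
\DeclareMathOperator{\spec}{sp}
\newcommand{\ess}{\spec_{\mathrm{ess}}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{On the spectrum of the second variation\\ at stochastic singular controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the second variation of a stochastic control problem as a self-adjoint operator. The system is driven by a one-dimensional Wiener process, the control may enter the diffusion, and the coefficients of the second variation are random and bounded. At a singular optimal control with values in the interior of the control region, we prove that the spectrum is an interval. For an arbitrary control, suppose that the Legendre coefficient and the control derivative of the diffusion are continuous in time, and that their oscillation numbers have exponential moments of all orders. Then every component of the essential spectrum meets the spectrum of the terminal Legendre coefficient. Consequently, an invertible second variation that satisfies the Legendre condition at the terminal time is definite. A counterexample with smooth paths shows that one exponential moment is not enough. We also obtain a mixed semicircle law for needle variations of scalar singular controls.
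\end{abstract}

\section{Introduction}
Fix $T>0$ and a complete probability space $(\Omega,\F,P)$ carrying a one-dimensional standard Wiener process $W(\cdot)$, with augmented natural filtration $\{\F_t\}_{0\le t\le T}$. We consider the system
\begin{equation}\label{sys}
dx(t)=b(t,x(t),u(t))dt+\sigma(t,x(t),u(t))dW(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
and the cost
\begin{equation}\label{cost}
J(u(\cdot))=\E\Big[\int_0^Tf(t,x(t),u(t))dt+h(x(T))\Big].
\end{equation}
The data may depend on $\omega$. A control is admissible if it is progressively measurable with values in a given convex set $U\subset\R^m$. It is optimal if it minimizes $J$ among admissible controls.

The maximum principle \cite{Peng90} gives little information about singular controls, which makes second-order conditions necessary. Tang \cite{Tang} found a pointwise one for uncontrolled diffusions, and Bonnans and Silva \cite{BS} found an integral one for controlled diffusions. Zhang and Zhang \cite{ZZ1} wrote the negative of the second variation of $J$ as
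\begin{equation}\label{form}
\inner{\A v}{v}=\E\int_0^T\big[\inner{R(t)v(t)}{v(t)}+2\inner{\ms(t)y_1(t)}{v(t)}\big]dt.
\end{equation}
Here $y_1$ is the linearized state, and the Legendre coefficient $R$ and the process $\ms$ are built from two adjoint equations. At a control that is singular in the classical sense, $R$ vanishes. The remaining term contains an It\^o integral inside a Lebesgue integral. It is treated in \cite{ZZ1} by Malliavin calculus, and this leads to a pointwise necessary condition. Extensions can be found in \cite{FZZ,LZZ,ZZ2}.

These results concern the sign of the form (\ref{form}). The question of this paper is: \emph{what is the spectrum of $\A$ at a singular control?} In a deterministic problem the second term of (\ref{form}) is a compact form (see \cite{Ag} for its spectral asymptotics at regular extremals). The spectrum at a singular control then consists of $0$ and of eigenvalues that can accumulate only at $0$.

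The stochastic answer is quite different. Assuming that $R$ and $\ms$ are bounded, we prove the following.
\begin{enumerate}[(a)]
\item At a singular optimal control with values in the interior of $U$, the spectrum is the whole interval $[-\|\A\|,0]$ (Theorem \ref{thA}). No continuity in time and no Malliavin differentiability is required.
\item Let the control be arbitrary. Suppose that $(R,\sigma_u)$ is continuous in time and that, for each $\eps>0$, the number of its oscillations of size $\eps$ has exponential moments of all orders. Then every connected component of the essential spectrum meets the spectrum of $R(T)$ (Theorem \ref{thB}). In particular the spectrum is an interval at every such singular control. Also, if $R(T)\le0$ and $\A$ is invertible, then $\A$ is negative definite.
\item The moment assumption in (b) cannot be replaced by an exponential moment of a fixed order, even if $\sigma_u$ has smooth paths and $R=0$ (Theorem \ref{thC}).
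\item At a scalar singular control, the rescaled spectral measure of a needle variation tends, at almost every time, to a mixture of semicircle laws (Theorem \ref{thD}). This explains why the It\^o term in \cite[Subsection 3.2]{ZZ1} appears to be of order $3/2$ in the length of the needle and yet is of higher order.
\end{enumerate}

The closest earlier work is on linear quadratic problems and linear forward-backward equations. For deterministic coefficients, Riccati equations decide when a form like (\ref{form}) is uniformly definite \cite{SLY}; see \cite{SXY} for random coefficients. Such results describe the two ends of the spectrum. Peng \cite{Peng00} and Jing and Wang \cite{JW} constructed eigenvalues of stochastic Hamiltonian systems with deterministic coefficients. For constant coefficients, Yong \cite{Yong} showed that solvability of a linear forward-backward equation for all random terminal data forces a determinant to be nonzero on the whole time interval. That result is a precursor of the last assertion in (b). Along a trajectory of (\ref{sys}), however, the coefficients of (\ref{form}) are random, and we know of no earlier result on gaps in the spectrum in that case. By (c), the random case is not a routine extension: a continuous deterministic $\sigma_u$ never produces a gap at a singular control, while a smooth random one can.

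Our proof of (a) and (b) uses no Riccati equation. By martingale representation, we place the second variations of the problems started at all stopping times on one Hilbert space. Multiplication by random signs shows that their spectra lie in the essential spectrum of $\A$. A component not meeting the spectrum of $R(T)$ can then be followed along a sequence of stopping times. It has to concentrate on very rare events, and an $L^4$ estimate rules this out.

Section 2 contains notation and preliminary facts. The results and some examples are stated in Section 3, and the proofs are given in Section 4.

\section{Some preliminaries}
\subsection{Some notations and spaces}
Let $\HH$ be the Hilbert space of progressively measurable $\R^m$-valued processes with $\|v\|^2=\E\int_0^T|v(t)|^2dt<\infty$. The norm of $L^\beta(\Omega)$ is $\|\cdot\|_\beta$, and we omit the index when $\beta=2$. Unless stated otherwise, stopping times take values in $[0,T]$. We write $\E_\tau=\E(\,\cdot\,|\F_\tau)$, and $\chi_F$ for the indicator of a set $F$. For a vector $a$ in a Hilbert space, $a\otimes a$ is the operator $g\mapsto\inner{a}{g}a$.

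\subsection{Some concepts and results from spectral theory}
Let $\B,\B'$ be bounded self-adjoint operators. We denote by $\spec(\B)$ the spectrum of $\B$. The essential spectrum $\ess(\B)$ is the set of $\lambda$ for which $\B-\lambda$ is not Fredholm. The spectral measure of $\B$ at a vector $X$ is the measure $\mu$ with $\int\varphi\,d\mu=\inner{\varphi(\B)X}{X}$ for continuous $\varphi$. We use four standard facts (see \cite{Kato}).
\begin{enumerate}[(S1)]
\item Compression to a closed subspace of finite codimension does not change $\ess(\B)$.
\item If unit vectors $X_j$ tend weakly to $0$, then $\operatorname{dist}(\lambda,\ess(\B))\le\liminf_j\|(\B-\lambda)X_j\|$.
\item Every point of $\spec(\B')$ lies within $\|\B-\B'\|$ of $\spec(\B)$.
\item The spectrum of $\B+a\otimes a$ has at most one point in $(\|\B\|,\infty)$.
\end{enumerate}

\subsection{Oscillation numbers}
Let $M(\cdot)$ be a continuous adapted process on $[0,T]$ with values in a Euclidean space. For $\eps>0$, let $N_\eps(M)$ be the largest $k$ for which there are times $s_1<t_1\le s_2<t_2\le\cdots\le s_k<t_k$ with $|M(t_i)-M(s_i)|\ge\eps$ for all $i$. We call $M$ \emph{slowly oscillating} if
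\begin{equation}\label{slow}
\E\,e^{cN_\eps(M)}<\infty\qquad\text{for all }c>0\text{ and }\eps>0.
\end{equation}
This is clear when $M$ has a deterministic modulus of continuity. The next lemma, proved by a standard exit time argument, gives a larger class.

\begin{lemma}\label{lemosc}
Let $Y$ be an It\^o process with bounded drift and diffusion coefficients, and let $\Gamma$ be uniformly continuous. Then $M(t)=\Gamma(t,Y(t))$ is slowly oscillating.
\end{lemma}
\begin{proof}
Include $t$ among the components of $Y$, and keep $Y$ constant after time $T$. Given $\eps$, there is a $\delta>0$ with $N_\eps(M)\le N_\delta(Y)$. Put $\rho_0=0$ and
\[
\rho_{k+1}=\inf\{t>\rho_k:\ |Y(t)-Y(\rho_k)|\ge\delta/2\}\in[0,\infty].
\]
If $|Y(t)-Y(s)|\ge\delta$, then $(s,t]$ contains some $\rho_j$. So $N_\delta(Y)\ge k$ implies $\rho_k\le T$. By Doob's inequality, $P(\rho_{k+1}\le\rho_k+r\,|\,\F_{\rho_k})\le C_\delta r$ on $\{\rho_k<\infty\}$ for $0<r\le1$. Hence the conditional expectation of $\exp(-(\rho_{k+1}-\rho_k)/r^2)$ is at most $C_\delta r+e^{-1/r}$, and
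\[
P(\rho_k\le T)\le e^{T/r^2}\big(C_\delta r+e^{-1/r}\big)^k.
\]
Since $r$ can be arbitrarily small, (\ref{slow}) follows.
\end{proof}

\section{The spectrum of the second variation}
We keep the standing assumptions of \cite{ZZ1}.
\begin{enumerate}
\item[\bf(C1)] \emph{$U$ is a nonempty bounded convex set.}
\item[\bf(C2)] \emph{$b,\sigma,f$ are progressively measurable and $h$ is $\F_T$-measurable. They are twice continuously differentiable in $(x,u)$, with bounded and Lipschitz second derivatives. The first derivatives of $b$ and $\sigma$ are bounded, and so are the values of $b,\sigma,f,f_x,f_u,h,h_x$ at $x=0$. All bounds are uniform in $(t,u,\omega)$.}
\end{enumerate}

\subsection{The second variation as an operator}
Let $\bar u$ be an admissible control, not necessarily optimal, with state $\bar x$. Put $H(t,x,u,p,q)=\inner{p}{b(t,x,u)}+\inner{q}{\sigma(t,x,u)}-f(t,x,u)$. Below, derivatives of $b,\sigma,f$ are evaluated along $(\bar x,\bar u)$, and those of $H$ along $(\bar x,\bar u,P_1,Q_1)$. The adjoint equations are
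\begin{align*}
dP_1&=-\big[b_x^\top P_1+\sigma_x^\top Q_1-f_x\big]dt+Q_1dW,\\
dP_2&=-\big[b_x^\top P_2+P_2b_x+\sigma_x^\top P_2\sigma_x+\sigma_x^\top Q_2+Q_2\sigma_x+H_{xx}\big]dt+Q_2dW,
\end{align*}
with $P_1(T)=-h_x(\bar x(T))$ and $P_2(T)=-h_{xx}(\bar x(T))$. Set
\[
R=H_{uu}+\sigma_u^\top P_2\sigma_u,\qquad
\ms=H_{xu}+b_u^\top P_2+\sigma_u^\top Q_2+\sigma_u^\top P_2\sigma_x .
\]
For $v\in\HH$, let $y_1$ solve
\begin{equation}\label{var}
dy=(b_xy+b_uv)dt+(\sigma_xy+\sigma_uv)dW
\end{equation}
with $y_1(0)=0$. We assume that
\begin{enumerate}
\item[\bf(C3)] \emph{$R(\cdot)$ and $\ms(\cdot)$ are bounded.}
\end{enumerate}
Then (\ref{form}) defines a bounded self-adjoint operator $\A$ on $\HH$. If $u$ is admissible and $v=u-\bar u$, then
\begin{equation}\label{taylor}
J(\bar u+\eps v)-J(\bar u)=-\eps\,\E\int_0^T\inner{H_u}{v}dt-\frac{\eps^2}2\inner{\A v}{v}+o(\eps^2)\qquad(\eps\to0^+).
\end{equation}
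This is \cite[Proposition 3.2]{ZZ1}, whose proof does not use the optimality of $\bar u$. As in \cite{ZZ1}, $\bar u$ is called \emph{singular} (in the classical sense) if $H_u=0$ and $R=0$ a.e. For a singular control, (C3) is part of the hypothesis under which the pointwise condition of \cite{ZZ1} is proved.

\subsection{Absence of gaps}
Our first result is about singular optimal controls.

\begin{theorem}\label{thA}
Let (C1)--(C3) hold. Let $\bar u$ be a singular optimal control that lies in the interior of $U$ for a.e.\ $(t,\omega)$. Then
\[
\spec(\A)=\ess(\A)=[-\|\A\|,0].
\]
More generally, this holds whenever $R=0$ and $\A\le0$.
\end{theorem}

For other controls we need some regularity in time.
\begin{enumerate}
\item[\bf(C4)] \emph{The process $(R(\cdot),\sigma_u(\cdot))$ agrees a.e.\ with a continuous, slowly oscillating process on $[0,T]$.}
\end{enumerate}
We always use this continuous version. Let $\Lambda$ be the smallest closed set that contains all eigenvalues of $R(T)$ almost surely. It is the spectrum of multiplication by $R(T)$ on $L^2_{\F_T}(\Omega;\R^m)$.

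\begin{theorem}\label{thB}
Let (C1)--(C4) hold. Then $\Lambda\subset\ess(\A)$, and every connected component of $\ess(\A)$ meets $\Lambda$. Moreover, $\spec(\A)$ lies in the convex hull of $\ess(\A)$.
\end{theorem}

Theorems \ref{thA} and \ref{thB} are proved in Subsection \ref{pfAB}.

\begin{corollary}\label{cor}
Let (C1)--(C4) hold.
\begin{enumerate}[\rm(i)]
\item If $\Lambda$ is connected, then $\spec(\A)$ is an interval containing $\Lambda$. This applies to every singular control, optimal or not.
\item If $R(T)\le0$ a.s.\ and $\A$ is Fredholm, then there is a $\delta>0$ with $\inner{\A v}{v}\le-\delta\|v\|^2$ for all $v\in\HH$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), $\Lambda$ lies in one component of $\ess(\A)$, so there is no other component. In (ii), $0\notin\ess(\A)$. Each component meets $\Lambda\subset(-\infty,0]$ and therefore lies in $(-\infty,0)$. In both cases the last assertion of Theorem \ref{thB} completes the proof.
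\end{proof}

\begin{remark}
By It\^o's formula, $\A v=g$ is the linearized Hamiltonian system formed by (\ref{var}) and
\begin{gather*}
dp_1=-(b_x^\top p_1+\sigma_x^\top q_1+\ms^\top v)dt+q_1dW,\qquad p_1(T)=0,\\
Rv+\ms y_1+b_u^\top p_1+\sigma_u^\top q_1=g .
\end{gather*}
A surjective self-adjoint operator is invertible. So, under (C1)--(C4) and $R(T)\le0$, this system is solvable for every $g\in\HH$ if and only if the second variation of $J$ is coercive. In particular, $J$ has no nondegenerate saddle point satisfying these assumptions. Deterministic problems do have such points. For $\dot x=u$, $x(0)=0$ and $J=\frac12\int_0^T(u^2-x^2)dt$, the second variation on deterministic controls is invertible and indefinite whenever $T>\pi/2$ and $\cos T\ne0$.
\end{remark}

Suppose that $R=0$ and that $\sigma_u$ is continuous with total variation $\operatorname{TV}(\sigma_u)$. Since $N_\eps(\sigma_u)\le\operatorname{TV}(\sigma_u)/\eps$, condition (C4) holds if $\E\,e^{c\operatorname{TV}(\sigma_u)}<\infty$ for all $c$. No single value of $c$ is enough.

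\begin{theorem}\label{thC}
For every $c>0$ there are a problem with $n=3$, $m=1$ and a singular control, satisfying (C1)--(C3), such that $\sigma_u(\cdot)$ has $C^\infty$ paths, $\E\,e^{c\operatorname{TV}(\sigma_u)}<\infty$, and $\spec(\A)$ is not an interval. After adding $\lambda u^2/2$ to $f$ for a suitable $\lambda>0$, one has $R\equiv-\lambda$ and the second variation is invertible and indefinite.
\end{theorem}

The construction is given in Subsection \ref{pfC}. We do not know whether $n=3$ is the smallest possible dimension.

\subsection{Spectral measures of needle variations}
Let $\bar u$ be singular, $v\in U$ and $E_\theta=[\tau,\tau+\theta]\subset[0,T]$, where $\tau$ is now deterministic. Let $\A_\theta$ be the compression of $\A$ to the processes supported in $E_\theta$. Denote by $\mu_\theta$ the spectral measure of $\theta^{-1/2}\A_\theta$ at the normalized needle variation $\theta^{-1/2}\chi_{E_\theta}(v-\bar u(\cdot))$.

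\begin{theorem}\label{thD}
Let (C1)--(C3) hold and let $\bar u$ be singular. For a.e.\ $\tau\in[0,T)$ and all $v\in U$, the measures $\mu_\theta$ converge weakly, with all moments, as $\theta\to0^+$. The limit $\mu$ is symmetric, and its second moment is $\frac12\E|\ms(\tau)\sigma_u(\tau)(v-\bar u(\tau))|^2$. If $m=1$, then for every continuous $\varphi$,
\begin{equation}\label{semi}
\int\varphi\,d\mu=\E\Big[|v-\bar u(\tau)|^2\,\frac1\pi\int_{-\sqrt2}^{\sqrt2}
\varphi\big(\ms(\tau)\sigma_u(\tau)\lambda\big)\sqrt{2-\lambda^2}\,d\lambda\Big].
\end{equation}
\end{theorem}

The proof is in Subsection \ref{pfD}.

\begin{remark}
The first moment of $\mu_\theta$ is $2\theta^{-3/2}\,\E\int_{E_\theta}\inner{\ms y_1}{v-\bar u}dt$, where $y_1$ corresponds to the variation $\chi_{E_\theta}(v-\bar u)$. So the estimate $o(\theta^{3/2})$ in \cite[Subsection 3.2]{ZZ1} says that $\mu$ has mean zero. The measure $\mu$ is concentrated at $0$ only if $\ms(\tau)\sigma_u(\tau)(v-\bar u(\tau))=0$ a.s.
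\end{remark}

We close the section with three examples. The first two are the control problems used as examples in \cite{ZZ1}.

\begin{example}
Let $U=[-1,1]^2$, $dx_1=u_1dt$, $dx_2=u_2dW$, $x(0)=0$ and $J=\frac12\E\,x_1(T)^2$. The control $\bar u=0$ is singular and optimal, and $\inner{\A v}{v}=-\E(\int_0^Tv_1dt)^2$. On deterministic variations this form has spectrum $\{-T,0\}$. By Theorem \ref{thA}, $\spec(\A)=[-T,0]$.
\end{example}

\begin{example}
Let $T=1$, $U=[-1,1]$, $dx=u\,dt+u\,dW$, $x(0)=0$ and $J=\frac12\E\int_0^1u^2dt-\frac12\E\,x(1)^2$. The control $\bar u=0$ is singular, so $\spec(\A)$ is an interval by Corollary \ref{cor}. Hence $\kappa-1\notin\spec(\A)$ if and only if $\E\,y_1(1)^2-\kappa\|v\|^2$ is uniformly definite. By \cite{SLY}, this holds if and only if
\[
\dot p=p^2/(p-\kappa),\qquad p(1)=1,
\]
has a solution on $[0,1]$ that avoids the value $\kappa$. For $\kappa\le0$ it does. For $\kappa>0$, the backward solution reaches $\kappa$ after a time $\kappa-1-\log\kappa$. Therefore
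\[
\spec(\A)=\{\kappa-1:\ \kappa>0,\ \kappa-\log\kappa\le2\}\approx[-0.841,\,2.146].
\]
\end{example}

\begin{example}\label{exjump}
Let $T=2$, $U=[-1,1]$ and
\[
dx=D(t)u\,dW,\quad x(0)=0,\qquad J=-\E\int_1^2\inner{e}{x(t)}u(t)dt .
\]
Here $D$ is a bounded progressively measurable $\R^n$-valued process that vanishes on $(1,2]$, and $e$ is a bounded $\F_1$-measurable vector. At $\bar u=0$ all adjoint processes vanish. So $\bar u$ is singular, $\sigma_u=D$ and $\ms=\chi_{(1,2]}e^\top$. For controls $v$ on $[0,1]$ put
\begin{equation}\label{defT}
\TT v=\Big\langle e,\int_0^1Dv\,dW\Big\rangle\in L^2_{\F_1}(\Omega;\R).
\end{equation}
The map $\phi\mapsto\chi_{(1,2]}\phi$ embeds $L^2_{\F_1}(\Omega;\R)$ isometrically in $\HH$. Hence $\A$ is unitarily equivalent to $\left(\begin{smallmatrix}0&\TT^*\\ \TT&0\end{smallmatrix}\right)\oplus0$, and
\begin{equation}\label{square}
\spec(\A)=\{0\}\cup\{\lambda\in\R:\ \lambda^2\in\spec(\TT\TT^*)\}.
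\end{equation}
For $n=1$, $e=1$ and $D=\chi_{[0,1]}$, the operator $\TT$ is an isometry and $\spec(\A)=\{-1,0,1\}$. Thus a single jump of $\sigma_u$ can open gaps.
\end{example}

\section{Proofs of the main results}
We begin with two lemmas that serve Theorems \ref{thA} and \ref{thB} together. They are stated for the following two cases.
\begin{itemize}
\item \emph{Case I.} $R=0$ and $\A\le0$. We put $D=0$.
\item \emph{Case II.} (C4) holds. We put $D=\sigma_u$.
\end{itemize}
In both cases $M=(R,D)$ is bounded, continuous and slowly oscillating. The letter $C$ denotes constants that depend only on $T,n,m$ and the bounds for $b_x,b_u,\sigma_x,\sigma_u,R,\ms$.

For $X\in L^2_{\F_T}(\Omega;\R^m)$ write
\[
X(t)=\E_tX=\E X+\int_0^tv\,dW,\qquad v\in\HH .
\]
For a stopping time $\tau$, let $y^\tau$ solve (\ref{var}) on $[\tau,T]$ with this $v$ and with $y^\tau(\tau)=D(\tau)X(\tau)$. Objects attached to a second random variable $\tilde X$ carry a tilde. Define a symmetric operator $\B_\tau$ on $L^2_{\F_T}(\Omega;\R^m)$ by
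\begin{equation}\label{defB}
\inner{\B_\tau X}{\tilde X}=\E\Big[\inner{R(\tau)X(\tau)}{\tilde X(\tau)}
+\int_\tau^T\big(\inner{Rv}{\tilde v}+\inner{\ms y^\tau}{\tilde v}+\inner{\ms\tilde y^\tau}{v}\big)dt\Big].
\end{equation}
Since $W$ is one-dimensional, $v\mapsto\int_0^Tv\,dW$ maps $\HH$ unitarily onto the subspace $\{\E X=0\}$, which has codimension $m$. This map identifies $\A$ with the compression of $\B_0$ to that subspace. By (S1),
\begin{equation}\label{Sigma}
\Sigma:=\ess(\A)=\ess(\B_0).
\end{equation}
For $0<\eps\le1$ put
\[
\tau^\eps=\inf\{t\ge\tau:\ |M(t)-M(\tau)|\ge\eps\}\wedge(\tau+\eps^2)\wedge T .
\]
By continuity, $\tau^\eps>\tau$ on $\{\tau<T\}$. We shall also use the sequence
\begin{equation}\label{seq}
\tau_0=0,\qquad\tau_{k+1}=(\tau_k)^\eps .
\end{equation}
If $\tau_k<T$, then each of the first $k$ steps either has length $\eps^2$ or changes $M$ by $\eps$. Hence
\begin{equation}\label{count}
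\{\tau_k<T\}\subset\{N_\eps(M)\ge k-T\eps^{-2}\}.
\end{equation}

\begin{lemma}\label{lemB}
In Cases I and II, the following hold for every stopping time $\tau$.
\begin{enumerate}[\rm(i)]
\item $\|\B_\tau X\|_\beta\le C\|X\|_\beta$ for $\beta=2$ and $\beta=4$.
\item $\B_\tau$ commutes with multiplication by $\chi_F$ for every $F\in\F_\tau$. On $\{\tau=T\}$ it is multiplication by $R(T)$.
\item $\|\B_\tau-\B_{\tau^\eps}\|\le C\sqrt\eps$.
\item There is a square integrable random $m\times n$ matrix $Z$, depending on $\tau$, such that for all bounded $X$,
\[
\|(\B_0-\B_\tau)X\|\le C\big(\|\E_\tau X\|+\|\E_\tau(Z^\top X)\|\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The Doob and Burkholder--Davis--Gundy inequalities and the standard moment estimate for (\ref{var}) give, for $\beta\in\{4/3,2,4\}$,
\begin{equation}\label{mom}
\|X(\tau)\|_\beta+\Big\|\Big(\int_0^T|v|^2dt\Big)^{1/2}\Big\|_\beta
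+\Big\|\sup_{\tau\le t\le T}|y^\tau(t)|\Big\|_\beta\le C\|X\|_\beta .
\end{equation}
By H\"older's inequality, the absolute value of (\ref{defB}) is bounded both by $C\|X\|_2\|\tilde X\|_2$ and by $C\|X\|_4\|\tilde X\|_{4/3}$. This proves (i) by duality.

(ii) Replacing $X$ by $\chi_FX$ multiplies $X(\tau)$, $y^\tau$ and the restriction of $v$ to $(\tau,T]$ by $\chi_F$. So $\inner{\B_\tau(\chi_FX)}{\tilde X}=\inner{\B_\tau X}{\chi_F\tilde X}$. The second assertion is clear from (\ref{defB}).

(iii) Write $\tau'=\tau^\eps$. It suffices to compare the two quadratic forms at a unit vector $X$. By (\ref{mom}) and $\tau'-\tau\le\eps^2$,
\begin{equation}\label{short}
\E\int_\tau^{\tau'}|\ms y^\tau|\,|v|\,dt\le C\eps .
\end{equation}

In Case I put $w=\chi_{(\tau,\tau']}v$ and $w'=\chi_{(\tau',T]}v$. Since $D=0$, the two forms are $\inner{\A(w+w')}{w+w'}$ and $\inner{\A w'}{w'}$. By (\ref{short}), $|\inner{\A w}{w}|\le C\eps$. The Cauchy--Schwarz inequality for the nonnegative form of $-\A$ then gives $|\inner{\A w}{w'}|\le C\sqrt\eps$. This proves (iii) in Case I.

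In Case II, It\^o's formula gives
\[
\E\inner{R(\tau)X(\tau')}{X(\tau')}=\E\inner{R(\tau)X(\tau)}{X(\tau)}+\E\int_\tau^{\tau'}\inner{R(\tau)v}{v}dt .
\]
Since $|R-R(\tau)|\le\eps$ on $[\tau,\tau']$, the terms containing $R$ in the two forms differ by at most $2\eps$. Next,
\begin{align*}
y^\tau(\tau')-y^{\tau'}(\tau')={}&\big(D(\tau)-D(\tau')\big)X(\tau')+\int_\tau^{\tau'}(b_xy^\tau+b_uv)dt\\
&+\int_\tau^{\tau'}\big[\sigma_xy^\tau+(D-D(\tau))v\big]dW ,
\end{align*}
and each term on the right has $L^2$ norm at most $C\eps$. On $[\tau',T]$ the difference $y^\tau-y^{\tau'}$ solves (\ref{var}) with $v=0$. So its supremum also has $L^2$ norm at most $C\eps$. Together with (\ref{short}), this shows that the forms differ by at most $C\eps$.

(iv) By (i), $\|(\B_0-\B_\tau)\E_\tau X\|\le C\|\E_\tau X\|$. It remains to treat $X^\circ=X-\E_\tau X$. Its martingale and its integrand vanish up to time $\tau$. Its state $y^0$ therefore vanishes up to $\tau$ and equals its state $y^\tau$ afterwards. So, for any $\tilde X$,
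\[
\inner{(\B_0-\B_\tau)X^\circ}{\tilde X}=\E\int_\tau^T\inner{\ms(\tilde y^0-\tilde y^\tau)}{v}dt .
\]
Let $\Phi$ solve $d\Phi=b_x\Phi\,dt+\sigma_x\Phi\,dW$ on $[\tau,T]$ with $\Phi(\tau)=I$, and put $Z=\int_\tau^T\ms\Phi\,dW$. Then $\tilde y^0-\tilde y^\tau=\Phi\xi$, where $\xi=\tilde y^0(\tau)-\tilde y^\tau(\tau)$ is $\F_\tau$-measurable and $\|\xi\|\le C\|\tilde X\|$. By the It\^o isometry, the right-hand side above equals $\E\inner{Z\xi}{X}=\E\inner{\xi}{\E_\tau(Z^\top X)}$. This proves (iv).
\end{proof}

\begin{lemma}\label{lemsp}
In Cases I and II, $\spec(\B_\tau)\subset\Sigma$ for every stopping time $\tau$. In particular, $\spec(\B_0)=\Sigma$ and $\Lambda\subset\Sigma$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemB}(ii), $\B_\tau$ is the direct sum of its parts on $\{\tau<T\}$ and on $\{\tau=T\}$.

\emph{Step 1.} Let $\lambda$ belong to the spectrum of the first part, and fix $\eps\in(0,1]$. Choose a bounded $X$, vanishing on $\{\tau=T\}$, with $\|X\|=1$ and $\|(\B_\tau-\lambda)X\|\le\eps$. For $r>0$ put
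\[
\rho_r=(\tau+r)\wedge\tau^\eps,\qquad \varsigma_r=\operatorname{sgn}\big(W(\rho_r)-W(\tau)\big),
\]
with $\operatorname{sgn}0=1$. We claim that
\begin{equation}\label{sign}
\lim_{r\to0^+}\|\E_\tau(\varsigma_rY)\|=0
\end{equation}
for every square integrable $Y$ that vanishes on $\{\tau=T\}$. Indeed,
\[
\E_\tau(\varsigma_rY)=\E_\tau\big[\varsigma_r(\E_{\rho_r}Y-\E_\tau Y)\big]+(\E_\tau\varsigma_r)\,\E_\tau Y .
\]
The first term tends to $0$ in $L^2$ because the martingale $\E_tY$ is continuous. By the symmetry of Wiener increments, $|\E_\tau\varsigma_r|\le2P(\tau^\eps<\tau+r\,|\,\F_\tau)$, which tends to $0$ a.s.\ on $\{\tau<T\}$. Dominated convergence now gives (\ref{sign}).

Taking $Y=\inner{X}{\tilde X}$ in (\ref{sign}) shows that the unit vectors $\varsigma_rX$ tend weakly to $0$. Taking $Y=X$ and $Y=Z^\top X$, and using Lemma \ref{lemB}(iv), shows that $(\B_0-\B_\tau)(\varsigma_rX)\to0$. Also, $\varsigma_r$ is $\F_{\tau^\eps}$-measurable, so it commutes with $\B_{\tau^\eps}$. By Lemma \ref{lemB}(iii),
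\[
\|(\B_\tau-\lambda)(\varsigma_rX)\|\le\|(\B_{\tau^\eps}-\lambda)X\|+C\sqrt\eps\le\eps+2C\sqrt\eps .
\]
Now (S2) and (\ref{Sigma}) give $\operatorname{dist}(\lambda,\Sigma)\le\eps+2C\sqrt\eps$. As $\eps$ is arbitrary, $\lambda\in\Sigma$.

\emph{Step 2.} The spectrum of the second part lies in $\Lambda$, so it remains to prove $\Lambda\subset\Sigma$. Consider the sequence (\ref{seq}). Both $\B_{\tau_k}$ and $\B_{\tau_{k+1}}$ commute with the indicator of $\{\tau_k<T\}$. By Step 1, Lemma \ref{lemB}(iii) and (S3), the part of $\B_{\tau_{k+1}}$ on this event has its spectrum within $C\sqrt\eps$ of $\Sigma$. On the smaller event $\{\tau_k<T=\tau_{k+1}\}$, that operator is multiplication by $R(T)$. These smaller events cover $\Omega$ up to a null set, by (\ref{count}). So the eigenvalues of $R(T)$ are a.s.\ within $C\sqrt\eps$ of $\Sigma$, and we let $\eps\to0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thA} and \ref{thB}}\label{pfAB}
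We prove the conclusions of Theorem \ref{thB} in both Cases I and II. By Lemma \ref{lemsp}, $\Lambda\subset\Sigma=\spec(\B_0)$. Since $\A$ is a compression of $\B_0$, its spectrum lies in the convex hull of $\Sigma$.

Suppose that some component of $\Sigma$ does not meet $\Lambda$. This component is a compact interval, possibly a point, and there are points outside $\Sigma$ arbitrarily close to both of its ends. As $\Lambda$ is closed, there is a nonempty set $\Sigma_0\subset\Sigma\setminus\Lambda$ that is both open and closed in $\Sigma$. By the Weierstrass theorem, there is a real polynomial $q$ with
\begin{equation}\label{poly}
|q-\chi_{\Sigma_0}|\le\tfrac1{10}\quad\text{on }\Sigma .
\end{equation}
Put $\Pi_k=q(\B_{\tau_k})$, with $\tau_k$ as in (\ref{seq}). By Lemma \ref{lemB}(i) and (iii), we can fix $\eps$ so small that $\|\Pi_{k+1}-\Pi_k\|\le1/10$ for all $k$. By Lemma \ref{lemsp} and (\ref{poly}), $\|\Pi_k\|\le11/10$ and $\|\Pi_k^2-\Pi_k\|\le11/100$. Hence
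\begin{equation}\label{almost}
\|\Pi_{k+1}\Pi_k-\Pi_k\|\le\tfrac14\qquad(k\ge0).
\end{equation}

Since $\Sigma_0\subset\spec(\B_0)$, we have $\|\Pi_0\|\ge9/10$. So there is a bounded random variable $X_{-1}$ with $\|X_{-1}\|=1$ and $\|\Pi_0X_{-1}\|\ge1/2$. Define $X_k=\Pi_kX_{k-1}$ for $k\ge0$. We claim that
\begin{equation}\label{lower}
\|X_k\|\ge\tfrac12\|X_{k-1}\|\qquad(k\ge0).
\end{equation}
This holds for $k=0$. If it holds for $k$, then (\ref{almost}) gives $\|X_{k+1}-X_k\|\le\frac14\|X_{k-1}\|\le\frac12\|X_k\|$, so it holds for $k+1$.

On $\{\tau_k=T\}$ the operator $\Pi_k$ is multiplication by $q(R(T))$. This matrix has operator norm at most $1/10$, because $\Lambda\subset\Sigma\setminus\Sigma_0$. By (\ref{lower}),
\[
\|\chi_{\{\tau_k=T\}}X_k\|\le\tfrac1{10}\|X_{k-1}\|\le\tfrac15\|X_k\| .
\]
By Lemma \ref{lemB}(i), the operators $\Pi_k$ are bounded on $L^4$ by a constant $L$ independent of $k$. H\"older's inequality now gives
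\[
2^{-k-1}\le\|X_k\|\le2\|\chi_{\{\tau_k<T\}}X_k\|\le2P(\tau_k<T)^{1/4}L^{k+1}\|X_{-1}\|_4 .
\]
But $P(\tau_k<T)$ decays faster than every exponential, by (\ref{slow}) and (\ref{count}). This is a contradiction. Case II gives Theorem \ref{thB}.

In Case I we have $\Lambda=\{0\}$. So $\Sigma$ is an interval containing $0$, and $\spec(\A)=\Sigma$. Since $\A\le0$, this interval is $[-\|\A\|,0]$. Finally, let $\bar u$ be a singular optimal control with values in the interior of $U$. By (\ref{taylor}), $\inner{\A v}{v}\le0$ whenever $\bar u+v$ is admissible. By homogeneity, the same holds for every bounded $v\in\HH$ that vanishes where $\operatorname{dist}(\bar u,\partial U)<\delta$, for some $\delta>0$. Such $v$ are dense in $\HH$, so $\A\le0$ and Case I applies. This proves Theorem \ref{thA}. \qed

\subsection{Proof of Theorem \ref{thC}}\label{pfC}
We use the problem of Example \ref{exjump} with $n=3$. A sequence of biased coin tosses selects the coordinate $e$ that enters the cost. Before each toss, $D$ turns away from the coordinate that this toss may select, and towards the one that the next toss may select.

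\emph{Step 1: the construction.} Fix $p\in(0,1/4]$ with $pe^{2c}<1$, and times
\[
0=s_0=t_1<s_1<t_2<s_2<\cdots\uparrow1 .
\]
For $k\ge1$ choose an event $F_k$ of probability $p$ determined by $W(t_{k+1})-W(s_k)$. Let $\nu_k$ be the first $j\ge k$ for which $F_j$ fails, and put $\nu=\nu_1$. Then $P(\nu=j)=(1-p)p^{j-1}$. The event $\{\nu\ge k\}$ belongs to $\F_{t_k}$, and $\nu=\nu_k$ on it. The variable $\nu_k-k+1$ is independent of $\F_{s_k}$ and has the law of $\nu$.

Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and set $e_{k+3}=e_k$. Choose smooth monotone functions $\alpha_k,\beta_k:[t_k,t_{k+1}]\to[0,1]$ with $\max(\alpha_k,\beta_k)\equiv1$, such that $(\alpha_k,\beta_k)=(1,0)$ near $t_k$ and $(\alpha_k,\beta_k)=(0,1)$ on $[s_k,t_{k+1}]$. Take $e=e_\nu$, $D=0$ on $[1,2]$, and
\[
D(t)=\alpha_k(t)\chi_{\{\nu\ge k-1\}}e_k+\beta_k(t)\chi_{\{\nu\ge k\}}e_{k+1},\qquad t\in[t_k,t_{k+1}].
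\]
The process $D$ is bounded and adapted. Almost surely it vanishes after $s_{\nu+1}$, is $C^\infty$, and has total variation at most $2\nu+1$. Hence $\E\,e^{c\operatorname{TV}(D)}<\infty$.

For $\phi\in L^2_{\F_1}(\Omega;\R)$, let $Y(t)=\E_t(e_\nu\phi)$ and write $dY=\zeta\,dW$. By (\ref{defT}) and the It\^o isometry,
\begin{equation}\label{TT}
\TT^*\phi=\inner{D}{\zeta},\qquad \TT\TT^*\phi=\Big\langle e_\nu,\int_0^1DD^\top dY\Big\rangle .
\end{equation}
Put
\[
\gamma_0=\frac{(1-p)^2}{(1-p^{3/2})^2},\qquad\gamma_1=\frac{1-p}{1-p^3}.
\]
The inequality $\gamma_0<\gamma_1$ is equivalent to $2p^{3/2}-p^{5/2}<p$, which holds for $p\le1/4$. We shall prove that
\begin{equation}\label{gap}
\spec(\TT\TT^*)\cap(\gamma_0,\gamma_1)=\emptyset,\qquad\|\TT\TT^*\|\ge\gamma_1 .
\end{equation}

\emph{Step 2: functions of $\nu$.} Let $\ell$ be the Hilbert space of functions $g$ on $\{1,2,\dots\}$ with $|g|^2=\E\,g(\nu)^2<\infty$, and let $\LL_0=\{g(\nu):g\in\ell\}$. Define
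\[
a_l=p^{(1-l)/2}\chi_{\{l,\,l+3,\,l+6,\dots\}}\in\ell\qquad(l\ge1).
\]
Then $|a_l|^2=\gamma_1$ and $a_1\perp a_2$.

Let $\phi=g(\nu)$. The martingale $Y$ moves only on the intervals $[s_l,t_{l+1}]$, $l\ge1$, and there only on $\{\nu\ge l\}$, where $D=e_{l+1}$. We have $\chi_{\{\nu\ge l\}}\inner{e_\nu}{e_{l+1}}=p^{l/2}a_{l+1}(\nu)$, which vanishes unless $\nu\ge l+1$. On $\{\nu\ge l+1\}$,
\[
\inner{e_{l+1}}{Y(t_{l+1})-Y(s_l)}=(p^{-l}-p^{1-l})\,p^{l/2}\inner{a_{l+1}}{g}.
\]
By (\ref{TT}), it follows that $\TT\TT^*\phi=(Gg)(\nu)$, where
\[
G=(1-p)\sum_{l\ge2}a_l\otimes a_l .
\]
Let $\{\delta_j\}$ be the orthonormal basis of $\ell$ formed by the normalized indicators of points. Then $a_l=\sqrt{1-p}\sum_{i\ge0}p^{3i/2}\delta_{l+3i}$. So the operator $\delta_l\mapsto a_l$ has norm at most $\sqrt{1-p}/(1-p^{3/2})$, and $\|G\|\le\gamma_0$.

Now let $\psi=\alpha a_1+\sqrt p\,\beta a_2$ with $\max(\alpha,\beta)=1$. If $\alpha=1$, the Rayleigh quotient of $G+\psi\otimes\psi$ at $a_1$ is at least $\gamma_1$. If $\beta=1$, the quotient at $a_2$ is at least $(1-p)\gamma_1+p\gamma_1=\gamma_1$. In view of (S4),
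\begin{equation}\label{fibre}
\|G+\psi\otimes\psi\|\ge\gamma_1,\qquad\spec(G+\psi\otimes\psi)\cap(\gamma_0,\gamma_1)=\emptyset .
\end{equation}

\emph{Step 3: further invariant subspaces.} For $k\ge1$, let $\LL_k$ be the space of random variables $\phi=\xi(\nu_k-k+1)$, where $\xi$ is a square integrable, $\F_{s_k}$-measurable, $\ell$-valued random variable with
\[
\xi=0\ \text{ on }\{\nu<k\},\qquad\E_{s_{k-1}}\xi=0 .
\]
Write $\xi=\int_{s_{k-1}}^{s_k}\eta\,dW$. Then $\|\phi\|^2=\E\int_{s_{k-1}}^{s_k}|\eta|^2dt$. The process $\eta$ vanishes on $\{\nu<k-1\}$, and after time $t_k$ it vanishes on $\{\nu<k\}$. Hence, wherever $\eta\ne0$, $D$ equals the deterministic vector $d(t)$ defined as follows, together with a vector $\psi(t)\in\ell$:
\[
\begin{array}{lll}
d=e_k,&\psi=a_1&\text{on }[s_{k-1},t_k],\\[2pt]
d=\alpha_ke_k+\beta_ke_{k+1},\quad&\psi=\alpha_ka_1+\sqrt p\,\beta_ka_2\quad&\text{on }[t_k,s_k].
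\end{array}
\]
Note that $\psi(t)$ is the function $j\mapsto\inner{e_{j+k-1}}{d(t)}$.

We split the integral in (\ref{TT}) at $s_{k-1}$ and $s_k$. Before $s_{k-1}$ we have $Y=0$. After $s_k$, the computation of Step 2 applies conditionally on $\F_{s_k}$ and contributes $(G\xi)(\nu_k-k+1)$. Between these times $\inner{d}{\zeta}=\inner{\psi}{\eta}$, because $\nu_k$ is independent of $\F_{s_k}$. So this part of the integral is $\int_{s_{k-1}}^{s_k}d\,\inner{\psi}{\eta}dW$.

This last integral vanishes on $\{\nu<k\}$. Indeed, its part over $[s_{k-1},t_k]$ is $e_k\inner{a_1}{\E_{t_k}\xi}$, which is zero on that event, and $\eta$ is zero there after $t_k$. The same is true with $\psi$ in place of the factor $d$. On $\{\nu\ge k\}$, its inner product with $e_\nu$ is the value of $\int_{s_{k-1}}^{s_k}\psi\,\inner{\psi}{\eta}dW$ at $\nu_k-k+1$. Therefore $\LL_k$ is invariant under $\TT\TT^*$, which acts on it by
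\[
\eta(t)\mapsto\big(G+\psi(t)\otimes\psi(t)\big)\eta(t).
\]
By (\ref{fibre}), the restriction of $\TT\TT^*$ to $\LL_k$ has no spectrum in $(\gamma_0,\gamma_1)$. For $k=1$ the process $\eta$ is arbitrary, so this restriction has norm at least $\gamma_1$.

\emph{Step 4: completeness.} Let $\phi$ vanish outside $\{\nu=j\}$. For $0\le k\le j$, let $\phi_k$ be its conditional expectation given $\F_{s_k}$ and $\nu$. Then $\phi_0\in\LL_0$. For $1\le k\le j$ we can write $\phi_k-\phi_{k-1}=\xi'\chi_{\{\nu_k=j\}}$, where $\xi'$ is $\F_{s_k}$-measurable and vanishes on $\{\nu<k\}$. Applying $\E_{s_{k-1}}$ gives $\E_{s_{k-1}}\xi'=0$. So $\phi_k-\phi_{k-1}\in\LL_k$.

For $\phi-\phi_j$, the martingale $Y$ is parallel to $e_j$ and vanishes up to $s_j$. On $[s_j,t_{j+1}]$ it moves only on $\{\nu\ge j\}$, and afterwards only on $\{\nu=j\}$. In both situations $D$ is a multiple of $e_{j+1}$. Hence $\TT^*(\phi-\phi_j)=0$.

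Thus $\ker\TT^*$ and the spaces $\LL_k$, $k\ge0$, span a dense subspace. The spectral projection of $\TT\TT^*$ for $(\gamma_0,\gamma_1)$ vanishes on each of them, and (\ref{gap}) follows.

By (\ref{square}), $\spec(\A)$ contains $0$ and a point not smaller than $\sqrt{\gamma_1}$, and it does not meet $(\sqrt{\gamma_0},\sqrt{\gamma_1})$. Take $\lambda$ in this gap. Adding $\lambda u^2/2$ to $f$ replaces $R$ by $-\lambda$ and $\A$ by $\A-\lambda$, which is invertible and indefinite. \qed

\subsection{Proof of Theorem \ref{thD}}\label{pfD}
Let $\HH^\circ$ be the space of square integrable, progressively measurable scalar processes on $[0,1]$ over the canonical Wiener space, with coordinate process $W^\circ$. Let $(Vw)(s)=\int_0^sw\,dW^\circ$. Then $\|V\|\le1$ on $\HH^\circ$. In the chaos expansion, $V$ is the creation operator of the monotone Fock space of Muraki \cite{Mu} and Lu \cite{Lu}, with the vacuum removed. The square root in Step 2 below is familiar from that theory and from its relation to Loewner's equation \cite{Sch}.

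\emph{Step 1: freezing the coefficients.} By the Lebesgue differentiation theorem, a.e.\ $\tau$ satisfies
\begin{equation}\label{leb}
\lim_{\theta\to0^+}\frac1\theta\int_{E_\theta}\E|\Gamma(t)-\Gamma(\tau)|^2dt=0\qquad\text{for }\Gamma=\ms,\ \sigma_u,\ \bar u .
\end{equation}
Fix such a $\tau$, and put $W^\theta(s)=\theta^{-1/2}(W(\tau+\theta s)-W(\tau))$. The formula
\[
(\Psi_\theta g)(\tau+\theta s)=\theta^{-1/2}g(\omega;s,W^\theta)
\]
defines a unitary map from $L^2_{\F_\tau}(\Omega;\R^m)\otimes\HH^\circ$ onto the processes in $\HH$ supported in $E_\theta$. We use the same notation with $\R^n$ in place of $\R^m$. Under $\Psi_\theta$, the operator $w\mapsto\int_\tau^\cdot w\,dW$ becomes $\sqrt\theta\,V$.

For $\Gamma=\ms$ or $\sigma_u$, let $\Gamma^\theta$ be multiplication by $\Gamma(\cdot)$, conjugated by $\Psi_\theta$. For bounded $g$, the square of $\|(\Gamma^\theta-\Gamma(\tau))g\|$ is at most $\|g\|_\infty^2$ times the average in (\ref{leb}). Bounded $g$ are dense and the operators are uniformly bounded. So $\Gamma^\theta\to\Gamma(\tau)$ strongly, and the adjoints converge strongly too.

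If $w$ is supported in $E_\theta$, then by (\ref{var}) its state $y_1$ differs on $E_\theta$ from $\int_\tau^\cdot\sigma_uw\,dW$ by a process of norm at most $C\theta\|w\|$. Since $R=0$,
\[
\theta^{-1/2}\Psi_\theta^{-1}\A_\theta\Psi_\theta=\ms^\theta V\sigma_u^\theta+(\ms^\theta V\sigma_u^\theta)^*+O(\sqrt\theta)
\]
in operator norm. These operators are uniformly bounded and converge strongly to $KV+K^\top V^*$, where $K=\ms(\tau)\sigma_u(\tau)$. By (\ref{leb}), the image of the normalized needle variation under $\Psi_\theta^{-1}$ converges to $(v-\bar u(\tau))\otimes1$. Hence the measures $\mu_\theta$ have uniformly bounded supports, and their moments converge to those of the spectral measure $\mu$ of $KV+K^\top V^*$ at this vector. This implies weak convergence.

The reflection $W^\circ\mapsto-W^\circ$ fixes the process $1$ and changes the sign of $V$. So $\mu$ is symmetric. The value of its second moment follows from $V^*1=0$ and $\|V1\|^2=1/2$.

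\emph{Step 2: the scalar case.} For $m=1$ the limit operator is $K(V+V^*)$. It remains to find the spectral measure of $V+V^*$ at $1$. Let $z>2$ and $F(s)=\sqrt{z^2-2(1-s)}$, so that $\int_r^1F(s)^{-1}ds=z-F(r)$. Let $y$ solve $dy=F^{-1}(1+y)dW^\circ$ with $y(0)=0$, and put $w=(1+y)/F$. Then $Vw=y$. For any $\tilde w\in\HH^\circ$, the It\^o isometry gives
\[
\inner{w}{V\tilde w}=\int_0^1\frac1{F(s)}\,\E\int_0^sw\tilde w\,dr\,ds=\inner{(z-F)w}{\tilde w}.
\]
So $V^*w=(z-F)w$, and $(z-V-V^*)w=Fw-y=1$. Consequently
\[
\inner{(z-V-V^*)^{-1}1}{1}=\int_0^1\frac{ds}{F(s)}=z-\sqrt{z^2-2}
=\frac1\pi\int_{-\sqrt2}^{\sqrt2}\frac{\sqrt{2-\lambda^2}}{z-\lambda}\,d\lambda .
\]
A compactly supported measure is determined by this transform for large $z$. This proves (\ref{semi}). \qed

\end{document}
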